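# Derivative approximation by shallow neural networks: the exact error in noise level, width and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function and its derivatives on $(0,1)^d$ by a ReLU$^k$ network with $n$ neurons, from data with $L^2$ noise level $\delta$. For targets in the extended Barron space, Li and Lu bounded the $H^m$ error of Tikhonov regularization by a positive power of $d$ times $(\delta+n^{-1/2})^{1-m/k}$. We introduce a Tikhonov scheme with two penalty terms whose error, for $1\le m\le k$, is at most a multiple of
$$\delta^{1-\frac{m}{k+1/2}}+n^{-1/2}\,T^{-(k+1/2-m)},\qquad T=\min\Big\{t\in\mathbb N:\binom{d+t}{d}>n\Big\}.$$
The constant depends only on $k$. A matching lower bound, uniform in $\delta$, $n$ and $d$, holds for every method that returns a network with bounded penalty. We also determine the exact order for $m=0$ and for the variation norm. For $m>k/2$, we show that no a priori parameter choice makes the original functional optimal.

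## 1. Introduction

We consider the approximation of an unknown function $f$ on $\Omega=(0,1)^d$, $d\ge2$, together with its derivatives, by a shallow network
$$g(x)=\sum_{i=1}^n a_i\,\sigma_k(w_i\cdot x+b_i),\qquad \sigma_k(z)=\max\{0,z\}^k,\quad k\ge1 .$$
The only information about $f$ is a measurement $f^\delta$ with
$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta. \tag{1.1}$$

Without noise, Maurey's argument gives the rate $n^{-1/2}$ on the convex hull of the neurons [2]. Faster rates were found in [15, 7]. Siegel and Xu [17] proved that $n^{-1/2-(2k+1)/(2d)}$ is the optimal $L^2$ rate for networks with a bounded coefficient sum, and Sobolev versions appear in [16, 19]. These sharp exponents come with unspecified constants that depend on $d$. Determining this dependence is left open in [9, Remark 4.3].

With noise, differentiation is ill-posed. Burger and Neubauer [4] regularized network approximation with a Sobolev penalty. Li, Lu, Mathé and Pereverzev [10] used a weighted sum $P(g)$ of the network coefficients instead:
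$$J_\lambda(g)=\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda P(g)^2 . \tag{1.2}$$
For $f$ in the extended Barron space, Li and Lu [9, Theorem 5.2] showed that a minimizer satisfies
$$\|f-g\|_{H^m(\Omega)}=O\big(d^{\,m/2+c(k,m)}(\delta+n^{-1/2})^{1-m/k}\big),\qquad 0\le m\le k, \tag{1.3}$$
with $c(k,m)>0$ for $m\ge1$. They gave analogues for the variation norm and the Radon-BV seminorm. Related schemes have since been studied for spectral Barron spaces [13], generalized Barron spaces [14] and ill-posed operator equations [18]. We know of no earlier result that determines the error jointly in $\delta$, $n$ and $d$.

In (1.3), the error caused by the finite width is treated as additional noise and is amplified in the same way. We separate the two errors by minimizing
$$J_\lambda(g,v)=\|g+v-f^\delta\|_{L^2(\Omega)}^2+\lambda\big(P(g)^2+\|v\|_*^2\big). \tag{1.4}$$
Here $\|\cdot\|_*$ is an explicitly weighted $H^k$ norm. The auxiliary function $v$ is discarded, and the output is the network $g$.

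Put $s=k+\frac12$. On the Barron unit ball, for $1\le m\le k$, we prove that the worst-case $H^m$ error has the order
$$
\delta^{1-m/s}+\begin{cases}
n^{-1/2}, & n\le d,\\[2pt]
n^{-1/2}\Big(\dfrac{\log(1+d/\log n)}{\log n}\Big)^{s-m}, & d\le n\le 2^d,\\[6pt]
d^{-(s-m)}\,n^{-1/2-(s-m)/d}, & n\ge 2^d,
\end{cases} \tag{1.5}
$$
with constants depending only on $k$. No method that returns networks with bounded penalty does better. For ReLU and $m=1$, the error is at most $C(\delta^{1/3}+n^{-1/2})$ in every dimension, whereas (1.3) gives no convergence.

Several ingredients have classical origins. The exponent $1-m/s$ is the one-dimensional Gagliardo–Nirenberg exponent; see [11] for Besov embeddings of variation spaces in fixed dimension. Modelling a discretization error separately from the noise is an idea from [6]. Our sparsification step adapts the rounding of Beck and Fiala [3], and finite-dimensional approximation is combined with Maurey's argument in entropy estimates such as [5]. Three ranges like those in (1.5) occur for linear approximation of Sobolev classes [8]. The lower bound builds on Kronecker's observation that an exponential has a Hankel operator of rank one.

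Section 2 fixes the network norms, and Section 3 relates them to Sobolev norms. Section 4 determines the approximation rate uniformly in $n$ and $d$. Section 5 contains the error bounds, their optimality and a lower bound for (1.2). Section 6 concludes.

## 2. Overview of the network norms

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and set
$$|u|_m^2=\sum_{|\alpha|=m}\|\partial^\alpha u\|^2,\qquad \|u\|_{H^m}^2=\sum_{j\le m}|u|_j^2 .$$
Unless stated otherwise, the positive constants $C$, $c$ and those implied by $\asymp$ depend only on $k$.

### 2.1. Extended Barron norm and variation norm

**Definition 2.1.** Let
$$\mathbb D_1=\{\sigma_k(w\cdot x+b):\|w\|_1+|b|=1\},\qquad \mathbb D_2=\{\sigma_k(w\cdot x+b):\|w\|_2=1,\ |b|\le\sqrt d\}.$$
For $p\in\{1,2\}$, let $\mathcal B_p$ be the closed convex hull of $\pm\mathbb D_p$ in $L^2(\Omega)$. Let $F_n$ be the set of networks $g=\sum_{i=1}^na_i\phi_i$ with $\phi_i\in\mathbb D_p$, and put $P(g)=\sum_i|a_i|$.

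The set $\mathcal B_1$ is the unit ball of the extended Barron space $B_1^k(\Omega)$, and $\mathcal B_2$ is the unit ball of the variation space [9, Sections 2 and 3.1]. By homogeneity, $P$ is the penalty of [9, Theorem 5.2] when $p=1$ and of [9, Theorem 5.3] when $p=2$.

Each $\mathbb D_p$ is a continuous image in $H^k(\Omega)$ of a compact parameter set. The closed convex hull of $\pm\mathbb D_p$ in $H^k(\Omega)$ is therefore compact, and so it equals $\mathcal B_p$.

We use three facts about ridge functions. First, $\sum_{|\alpha|=m}w^{2\alpha}\le\|w\|_2^{2m}$ gives
$$|F(w\cdot x+b)|_m\le\|w\|_2^m\,\|F^{(m)}(w\cdot x+b)\| . \tag{2.1}$$
Second, every hyperplane section of $\Omega$ has volume at most $\sqrt2$ by Ball's theorem [1]. Hence, for $w\ne0$,
$$\|F(w\cdot x+b)\|^2\le\sqrt2\,\|w\|_2^{-1}\|F\|_{L^2(\mathbb R)}^2 . \tag{2.2}$$
Third, let $x^\circ$ be the centre of $\Omega$. Integrating Hoeffding's inequality gives
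$$\int_\Omega|w\cdot(x-x^\circ)|^{2r}\,dx\le2\,r!\,(\|w\|_2^2/2)^r\le(r\|w\|_2^2)^r,\qquad r=1,2,\dots \tag{2.3}$$

### 2.2. The width scale

Define
$$T=T(n,d)=\min\Big\{t\in\mathbb N:\binom{d+t}{d}>n\Big\},\qquad \tau=\min\{T,d\}.$$
The polynomials of degree less than $T$ in $d$ variables form a space of dimension at most $n$. The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give
$$T=1\ \ (n\le d),\qquad T\asymp\frac{\log n}{\log(1+d/\log n)}\ \ (d\le n\le2^d),\qquad T\asymp d\,n^{1/d}\ \ (n\ge2^d). \tag{2.4}$$
For $0\le m\le k$, set
$$
E_m=\begin{cases}
n^{-1/2}\,T^{m-s}, & p=1,\ m\ge1,\\
n^{-1/2}\,\tau^{1/4}\,T^{-s}, & p=1,\ m=0,\\
n^{-1/2}\,(\sqrt\tau/T)^{s-m}, & p=2.
\end{cases}
$$
Note that $E_m\le1$. The norm in (1.4) is
$$\|v\|_*^2=\sum_{m=0}^kE_m^{-2}\|v\|_{H^m}^2 .$$

**Standing assumption.** When $p=2$, we assume $n\ge4\binom{d+k}{k}$. This lets us match the polynomial parts of the neurons, which can have size $d^{k/2}$. When $p=1$, every $n\ge1$ is allowed.

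## 3. Relationship to the Sobolev norm

We first construct smoothing operators whose bounds do not depend on $d$.

**Lemma 3.1.** For $0<h\le1$ there is an orthogonal projection $S_h$ of $L^2(\Omega)$ that fixes all polynomials of degree at most $k$ and satisfies, for $0\le j\le m\le k+1$,
$$\|S_hu\|_{H^m}\le Ch^{j-m}\|u\|_{H^j},\qquad \|u-S_hu\|_{H^j}\le Ch^{m-j}\|u\|_{H^m}.$$

*Proof.* On $L^2(0,1)$, let $\mathsf B\ge0$ be the self-adjoint operator of the closed form $\|u^{(k+1)}\|^2+\|u-\int_0^1u\|^2$ with domain $H^{k+1}(0,1)$. Put $\mathsf A=\mathsf B^{1/(k+1)}$. Then $\mathsf A$ annihilates constants, satisfies $\mathsf A\ge1$ on functions of mean zero, and fixes mean-zero polynomials of degree at most $k$.

The interpolation identity $[L^2,H^{k+1}]_{j/(k+1)}=H^j$ on $(0,1)$ [12, Chapter 1] identifies the domain of $\mathsf A^{j/2}$. With Poincaré's inequality it gives
$$\|\mathsf A^{j/2}u\|^2\asymp\sum_{i=1}^j\|u^{(i)}\|^2,\qquad1\le j\le k+1. \tag{3.1}$$

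Let $\mathsf A_i$ act in the variable $x_i$, and put $\mathsf L=\sum_i\mathsf A_i$. For $1\le m\le k+1$,
$$\|\mathsf L^{m/2}u\|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\Big\|\prod_i\mathsf A_i^{\alpha_i/2}u\Big\|^2\asymp\sum_{|\alpha|=m}\ \sum_{\substack{\beta\le\alpha\\ \operatorname{supp}\beta=\operatorname{supp}\alpha}}\|\partial^\beta u\|^2 .$$
In each term, (3.1) is applied in at most $m$ variables, so the constants do not depend on $d$. Every $\beta$ with $1\le|\beta|\le m$ occurs at least once and at most $2^m$ times. Thus
$$\|(I+\mathsf L)^{m/2}u\|\asymp\|u\|_{H^m}.$$
This holds first for finite sums of products of $H^{k+1}(0,1)$ functions, and then in general by density.

Let $S_h$ be the spectral projection of $\mathsf L$ onto $[0,kh^{-2}]$. Both inequalities follow from the spectral theorem. A product of Legendre polynomials of total degree at most $k$ is an eigenfunction with eigenvalue at most $k$, so $S_h$ fixes it. ∎

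The next estimate amplifies only one part of a decomposed error.

**Proposition 3.2.** Let $u\in R\mathcal B_p$, up to a polynomial of degree at most $k$. Suppose that $u=e+v$ with $v\in H^m(\Omega)$ and $0\le m\le k$. Then, for $0<h\le1$,
$$\|u\|_{H^m}\le C\big(Rh^{s-m}+h^{-m}\|e\|+\|v\|_{H^m}\big).$$

*Proof.* Write $u=(u-S_hu)+S_he+S_hv$. By Lemma 3.1 and convexity, it suffices to prove $\|\phi-S_h\phi\|_{H^m}\le Ch^{s-m}$ for $\phi=\sigma_k(z)$, where $z=w\cdot x+b$ and $\|w\|_2\le1$.

The case $w=0$ is trivial, so by homogeneity let $\|w\|_2=1$. Since
$$\sigma_k(z)+(-1)^k\sigma_k(-z)=z^k, \tag{3.2}$$
we may also assume $w\cdot x^\circ+b\le0$. Then $z\le w\cdot(x-x^\circ)$.

Choose a smooth $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $F(z)=z^k\chi_0(z/h)$. For $j\le k$, the function $(\sigma_k-F)^{(j)}$ is supported in $[0,h]$ and bounded by $Ch^{k-j}$. Moreover $|F^{(j)}|\le C\sigma_k^{(j)}$. The function $F^{(k+1)}$ is supported in $[0,h]$ and bounded by $C/h$. By (2.1)–(2.3),
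$$\|\phi-F(z)\|_{H^m}\le Ch^{s-m},\qquad\|F(z)\|_{H^{k+1}}\le Ch^{-1/2}.$$
Applying the second inequality of Lemma 3.1 to each of these two pieces completes the proof. ∎

For the lower bound we need the action of $S_h$ on the plane waves $e_\xi(x)=e^{\mathrm i\xi\cdot(x-x^\circ)}$. By (2.3), $\|e_\xi-e_{\xi'}\|\le\|\xi-\xi'\|_2$.

**Lemma 3.3.** For $\xi\in\mathbb R^d\setminus\{0\}$,
$$\|e_\xi-S_he_\xi\|\le Ch(1+\|\xi\|_2),\qquad\|S_he_\xi\|\le C(h\|\xi\|_2)^{-1/2}.$$

*Proof.* The first bound is contained in Lemma 3.1. For the second, put $a=\|\xi\|_2$. We may assume $ha\ge2$.

Let $\gamma(t)=\min\{1,at,a(1-t)\}$, and define a vector field by $X_i(x)=a^{-2}\xi_i\gamma(x_i)$. Its normal component vanishes on $\partial\Omega$, and $|X|\le1/a$. Convexity gives $\|1-\xi\cdot X\|\le(2/a)^{1/2}$. The functions $\gamma'(x_i)$ are orthogonal, so $\|\operatorname{div}X\|=(2/a)^{1/2}$. From $\int_\Omega\operatorname{div}(Xe_\xi\bar u)=0$ we obtain
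$$|\langle e_\xi,u\rangle|\le3a^{-1/2}\|u\|+a^{-1}|u|_1 .$$
Now take $u=S_he_\xi$ and use $|u|_1\le Ch^{-1}\|u\|$. ∎

## 4. The approximation property in all dimensions

This section shows that $E_m$ is the exact order of approximation on $\mathcal B_p$ by networks with bounded penalty.

### 4.1. Upper bound

**Lemma 4.1.** Let $\phi=\sigma_k(w\cdot x+b)$ with $w\ne0$, let $r>k$ be an integer, and put $\Delta=\min\{\|w\|_1,8\sqrt r\|w\|_2\}$. There is a polynomial $\pi$ of degree less than $r$ such that
$$|\phi-\pi|_m\le C\|w\|_2^{m-1/2}(\Delta/r)^{s-m},\qquad0\le m\le k .$$

*Proof.* We first use a Jackson kernel to construct a univariate polynomial $G$ of degree less than $r$ with
$$|(\sigma_k-G)^{(m)}(z)|\le Cr^{m-k}(1+r|z|)^{-1},\qquad0<|z|\le1,\quad 0\le m\le k. \tag{4.1}$$
For $r=k+1$, take $G=0$. Otherwise let $l$ be the largest odd integer with $(2k+2)(l-1)+k+1<r$, so that $l\asymp r$. Put
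$$Q(z)=\frac{\sin(l\arcsin(z/2))}{z},\qquad H(z)=\frac{\int_{-1}^zQ^{2k+2}}{\int_{-1}^1Q^{2k+2}},\qquad G(z)=z^kH(z).$$
The function $Q$ is a polynomial of degree $l-1$. On $[-1,1]$ it satisfies $|Q^{(j)}(z)|\le Cl^{j+1}(1+l|z|)^{-1}$ for $j\le k$, and $Q\ge cl$ on $[-1/l,1/l]$. Hence
$$|(H-\mathbf 1_{z>0})^{(j)}|\le Cl^j(1+l|z|)^{-2k-1},\qquad 0<|z|\le1,\quad j\le k.$$
Leibniz' rule gives (4.1). In particular $|G^{(m)}|\le C$ on $[-1,1]$. Chebyshev's growth bound then yields $|G^{(m)}(z)|\le C\max\{1,2|z|\}^r$ on $\mathbb R$.

Write $z=w\cdot x+b=z_0+Z$ with $Z=w\cdot(x-x^\circ)$. By (3.2), we may assume $z_0\le0$. Take $\pi=\Delta^kG(z/\Delta)$ if $z_0\ge-\Delta/2$, and $\pi=0$ otherwise.

On $\{|Z|\le\Delta/2\}$, the error vanishes in the second case. In the first case $|z|\le\Delta$, and (4.1), (2.1) and (2.2) give the asserted bound.

The set $\{|Z|>\Delta/2\}$ is empty if $\Delta=\|w\|_1$, so let $\Delta=8\sqrt r\|w\|_2$. On this set, the $m$-th derivative of the error with respect to $z$ is at most $C\Delta^{k-m}(4|Z|/\Delta)^r$ in both cases. By (2.3), its contribution is at most $C\|w\|_2^m\Delta^{k-m}2^{-r}$. This is within the asserted bound because $\Delta\ge\|w\|_2$. ∎

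**Lemma 4.2.** Let $V$ be a subspace of a real Hilbert space, of dimension at most an integer $q\ge1$. Let $f$ be a finite convex combination of elements $\phi_i$ with $\operatorname{dist}(\phi_i,V)\le\eta$, where $\eta>0$. Then a convex combination of at most $3q+1$ of the $\phi_i$ lies within $\eta\sqrt{3/q}$ of $f$.

*Proof.* Let $P_V$ be the orthogonal projection onto $V$. Write $f=\sum c_i^0\phi_i$ and $\psi_i=\phi_i-P_V\phi_i$. Over the compact set
$$c_i\ge0,\qquad\sum c_i=1,\qquad\sum c_iP_V\phi_i=P_Vf,$$
minimize
$$\Phi(c)=\Big\|\sum(c_i-c_i^0)\psi_i\Big\|^2+3\eta^2\sum c_i\max\{0,q^{-1}-c_i\}.$$
A minimizer satisfies $\|f-\sum c_i\phi_i\|^2\le\Phi(c^0)\le3\eta^2/q$. At most $q$ of its entries are $1/q$ or larger.

Let $I=\{i:0<c_i<1/q\}$, and suppose that $|I|\ge2q+2$. The directions supported in $I$ that preserve the equality constraints form a space of dimension at least $|I|/2$. The quadratic form $y\mapsto\|\sum_{i\in I}y_i\psi_i\|^2$ has trace at most $|I|\eta^2$. It is therefore at most $2\eta^2$ at some unit vector of this space. Along that vector $\Phi$ is strictly concave near $c$, which contradicts minimality. Hence $|I|\le2q+1$. ∎

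**Theorem 4.3.** For every $f\in R\mathcal B_p$ there is $f_n\in F_n$ with $P(f_n)\le R$ and $\|f-f_n\|_*\le CR$. In particular,
$$\|f-f_n\|_{H^m}\le CR\,E_m\qquad\text{simultaneously for }0\le m\le k .$$

*Proof.* Let $R=1$. For $p=1$, (2.1) gives $\|\phi\|_{H^k}\le C$ on $\mathbb D_1$. If $n<4$, then $T\le2$ and $f_n=0$ suffices.

For $n\ge4$, put $q=\lfloor n/4\rfloor$ and $r=T(q,d)$. Let $V$ be the space of polynomials of degree less than $r$, so that $\dim V\le q$. Since $\binom{d+2t}{d}\ge\frac32\binom{d+t}{d}$ for $t\ge1$, we have $r\le T\le16r$. We claim that every $\phi\in\mathbb D_p$ lies within $C\sqrt n$ of $V$ in the norm $\|\cdot\|_*$.

If $r\le k$, the standing assumption forces $p=1$, and the claim follows from $\|\phi\|_{H^k}\le C$. If $w=0$, then $\phi\in V$. Otherwise we apply Lemma 4.1 and note that $\Delta/\|w\|_2\le8\sqrt\tau$.

- For $p=2$, this gives $|\phi-\pi|_m\le C(\sqrt\tau/T)^{s-m}$.
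- For $p=1$, we also have $\Delta\le1$ and $\|w\|_2\le1$. Hence $|\phi-\pi|_0\le C\tau^{1/4}T^{-s}$ and $|\phi-\pi|_m\le CT^{m-s}$ for $m\ge1$.

The claim follows because $E_m$ is nondecreasing in $m$. Finally, choose a finite convex combination of $\pm\mathbb D_p$ within distance $1$ of $f$ in $\|\cdot\|_*$, and apply Lemma 4.2 to it. Since $3q+1\le n$, the result belongs to $F_n$. ∎

### 4.2. Lower bound

We map functions to random Hankel operators. Each neuron will have essentially bounded rank, while a suitable target will have many equal singular values.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[\frac13,\frac23]$, and write $\chi(t)=\int\hat\chi(\nu)e^{\mathrm i\nu t}\,d\nu$. Let $0<h\le1$ and $S=S_h$. Let $\epsilon\in(0,1)$ be a constant depending only on $k$, to be fixed in Lemma 4.5. The construction has three steps.

*Lifting.* For $(t,y)\in(0,1)\times\Omega$, put $\kappa=1+\epsilon y_1/d$ and
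$$\tilde u(t,y)=\kappa^k\,u(t/\kappa,y_2/\kappa,\dots,y_d/\kappa).$$
This turns the bias of a neuron into a slope in the variable $y_1$. Since $\kappa^d\le e$, we have $\|\partial_t^m\tilde u\|_{L^2}\le C\|u\|_{H^m}$.

*Fourier slicing.* Let $\omega$ be uniform on $[1/h,2/h]$, and put
$$u_\omega(y)=\frac{(-1)^{k+1}}{k!}\int_0^1\tilde u(t,y)\,\partial_t^{k+1}\big(\chi(t)e^{\mathrm i\omega t}\big)\,dt .$$
Integrating by parts $m$ times and using Plancherel's theorem gives
$$\mathbb E\|u_\omega\|^2\le Ch^{1-2(k+1-m)}\|u\|_{H^m}^2 .$$

*Hankel operator.* Independently for each $i$, let $\ell_i=2^{-j}$ with probability $2^{-j}$, $j\ge1$. Let $\zeta_i$ equal $\ell_i$ or $1-\ell_i$ with equal probability. Then $\mathbb E\zeta_i=\frac12$ and $\mathbb E\ell_i^{-1/2}<3$.

If $x_i,x_i'$ are independent and uniform on $(0,1)$, then $\zeta_i+\ell_i(x_i+x_i'-1)$ is also uniform. Indeed, with $\Lambda(t)=\max\{0,1-|t-1|\}$, its density at $t\in(0,\frac12]$ is
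$$\tfrac12\sum_{j\ge1}\big[\Lambda(2^jt)+\Lambda(2^j(1-t))\big]=\tfrac12\big[(2-2t)+2t\big]=1,$$
and the density is symmetric about $\frac12$.

Let $Mu$ be the integral operator on the complex space $L^2(\Omega)$ with kernel $u_\omega(\zeta+\ell(x+x'-2x^\circ))$. Products with $\ell$ are taken coordinatewise. The three steps give
$$\mathbb E\|Mu\|_{\mathrm{HS}}^2\le Ch^{-2(s-m)}\|u\|_{H^m}^2 . \tag{4.2}$$

Now let $\phi=\sigma_k(w\cdot x+b)$. If $w_1=0$, then $M\phi=0$. Otherwise $\tilde\phi=\sigma_k(w_1(t-\Theta(y)))$, where $\Theta$ is affine. Its gradient $\theta$ satisfies $\|\theta\|_1\le(\|w\|_1+|b|)/|w_1|$. We obtain $\phi_\omega=\pm|w_1|^k\chi(\Theta)e^{\mathrm i\omega\Theta}$, and therefore
$$M\phi=\pm|w_1|^k\int\hat\chi(\nu)\,e^{\mathrm i(\omega+\nu)\Theta(\zeta)}\;e_{\xi(\nu)}\otimes e_{\xi(\nu)}\,d\nu,\qquad\xi(\nu)=(\omega+\nu)\,\ell\theta . \tag{4.3}$$
The sign is positive if $w_1>0$. Here $a\otimes b$ denotes the operator with kernel $a(x)b(x')$, whose trace norm is $\|a\otimes b\|_{\mathrm{tr}}=\|a\|\|b\|$. We write $\Pi_V$ for the orthogonal projection onto $V^\perp$.

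**Lemma 4.4.** The following hold for every value of $(\omega,\ell,\zeta)$.

(a) For every $\eta>0$ there is an integer $\varrho=\varrho(k,\eta)\ge1$ such that each neuron $\phi$ admits a subspace $V$ with $\dim V\le\varrho$ and $\|\Pi_VSM\phi\|_{\mathrm{tr}}\le\eta|w_1|^k$.

(b) There is a single subspace $V_0$ with $\dim V_0\le n$ such that $\|\Pi_{V_0}SM\phi\|_{\mathrm{tr}}\le C(2^{-T}+h^{k+1})$ for all $\phi\in\mathbb D_1$ with $|w_1|\ge9/(hT)$.

*Proof.* By (4.3),
$$\|\Pi_VSM\phi\|_{\mathrm{tr}}\le|w_1|^k\int|\hat\chi(\nu)|\operatorname{dist}(Se_{\xi(\nu)},V)\,d\nu . \tag{4.4}$$

(a) Suppose first that $\|\ell\theta\|_2\ge B$, and take $V=\{0\}$. The rapid decay of $\hat\chi$ gives $\int|\hat\chi(\nu)||\omega+\nu|^{-1/2}d\nu\le C\omega^{-1/2}$. By Lemma 3.3, the integral in (4.4) is at most $CB^{-1/2}$. Fix $B=B(k,\eta)$ so that this is at most $\eta$.

If $\|\ell\theta\|_2<B$, the curve $\nu\mapsto Se_{\xi(\nu)}$ is $B$-Lipschitz. Choose $\nu_0$ with $\int_{|\nu|>\nu_0}|\hat\chi|\le\eta/2$. Let $V$ be spanned by the values of the curve on a grid in $[-\nu_0,\nu_0]$ of mesh $\eta/(2B\|\hat\chi\|_{L^1})$. The integral in (4.4) is again at most $\eta$.

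(b) Here $\|\theta\|_1\le hT/9$. For $|\nu|\le1/h$, this implies $|\xi(\nu)\cdot(x-x^\circ)|\le T/6$ on $\Omega$. By Taylor's theorem, $e_{\xi(\nu)}$ is within $(T/6)^T/T!\le2^{-T}$ of a polynomial of degree less than $T$. Let $V_0$ be the image under $S$ of the space of these polynomials. The remaining values of $\nu$ contribute at most $Ch^{k+1}$ to (4.4). ∎

**Lemma 4.5.** The constant $\epsilon$ can be chosen so that the following holds. For every $\Gamma\ge1$ there is $K=K(k,\Gamma)\ge1$ such that, whenever
$$1\le N\le\Gamma^\tau n,\qquad0<h\le\frac{\sqrt\tau}{KT},$$
there are a deterministic $f\in2^k\mathcal B_2\cap2^k(1+KhT)^k\mathcal B_1$ and a random partial isometry $W$ of rank $N$ with
$$\mathbb E\|SMf-W/N\|_{\mathrm{tr}}\le\tfrac14 .$$

*Proof.* We take $f=N^{-1}\sum_{j=1}^N\phi_j$, where
$$\phi_j=\sigma_k\Big(x_1-\beta_j-\sum_{i\ge2}\theta_{ji}\big(x_i-\tfrac12\big)\Big).$$
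The parameters will satisfy
$$\beta_j\in\big[\tfrac13,\tfrac23\big],\qquad\sum_{i\ge2}\theta_{ji}^2\le\epsilon^2,\qquad\sum_{i\ge2}|\theta_{ji}|\le KhT. \tag{4.5}$$
After normalizing the neurons, these conditions give both membership claims.

The first component of the gradient $\theta_j$ of $\Theta_j$ is
$$\theta_{j1}=\frac\epsilon d\Big(\beta_j-\frac12\sum_{i\ge2}\theta_{ji}\Big).$$
Thus $|\theta_{j1}|\le\epsilon$ and $\|\theta_j\|_2\le2\epsilon$. Moreover,
$$\Theta_j(\zeta)-\beta_j=\theta_{j1}\zeta_1+\sum_{i\ge2}\theta_{ji}\big(\zeta_i-\tfrac12\big),$$
so independence gives $\mathbb E|1-\chi(\Theta_j(\zeta))|\le C\epsilon$.

Put $e_j=e_{\omega\ell\theta_j}$. Replacing $e_{\xi(\nu)}$ by $e_j$ in (4.3) changes $M\phi_j$ by at most $C\epsilon$ in trace norm, and it produces $\chi(\Theta_j(\zeta))e^{\mathrm i\omega\Theta_j(\zeta)}e_j\otimes e_j$. If $h\le\epsilon$, Lemma 3.3 gives $\|e_j-Se_j\|\le C\epsilon$.

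For an orthonormal system $(o_j)$, the operator $W=\sum_je^{\mathrm i\omega\Theta_j(\zeta)}o_j\otimes o_j$ is a partial isometry of rank $N$. The preceding estimates show that
$$\mathbb E\|SMf-W/N\|_{\mathrm{tr}}\le C\epsilon+2\,\mathbb ED,\qquad D=\frac1N\sum_j\|e_j-o_j\| .$$
The constant $C$ does not depend on $\epsilon$. Fix $\epsilon$ with $(C+2)\epsilon\le\frac14$. It remains to achieve $\mathbb ED\le\epsilon$.

Let $L=L(k,\Gamma)\ge1$ be large, and put $K=4L/\epsilon$. Then $h\le\epsilon$, and both constructions below satisfy (4.5).

*Case 1: $d\ge6000\,\Gamma T$.* Here $\tau=T$ and
$$N\le(2e\Gamma d/T)^T\le(d/(32T))^{2T}.$$
A random $4T$-element subset of $\{2,\dots,d\}$ meets a given one in at least $2T$ elements with probability at most
$$\binom{4T}{2T}\Big(\frac{4T}{d-1}\Big)^{2T}\le\Big(\frac{32T}d\Big)^{2T}.$$
Greedy selection therefore gives sets $I_1,\dots,I_N$ of size $4T$ whose pairwise intersections have fewer than $2T$ elements. Put $\beta_j=\frac12$ and $\theta_{ji}=Lh\,\mathbf 1_{i\in I_j}$ for $i\ge2$.

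For each $i\in I_j$, split the $i$-th factor of $e_j$ into its mean $\mu_i$ and a part of mean zero. Since $|\mu_i|^2\le|\mu_i|\le(2/(L\ell_i))^{1/2}$, we have $\mathbb E|\mu_i|^2\le5L^{-1/2}$.

Expand the product, and let $e_j'$ be the sum of the terms with at least $2T$ factors of mean zero. Terms with different sets of such factors are orthogonal. Hence the $e_j'$ are nonzero and pairwise orthogonal. The squared norms of the terms of $e_j$ form a product probability distribution in which the $i$-th mean is chosen with probability $|\mu_i|^2$. Markov's inequality gives
$$\|e_j-e_j'\|^2\le\frac1{2T}\sum_{i\in I_j}|\mu_i|^2 .$$
With $o_j=e_j'/\|e_j'\|$ we obtain $\mathbb ED\le CL^{-1/4}$, which is at most $\epsilon$ for large $L$.

*Case 2: $d<6000\,\Gamma T$.* Here
$$N\le\Gamma^d\big(e(1+T/d)\big)^d\le(C_\Gamma T/d)^d,$$
where $C_\Gamma$ depends only on $\Gamma$. Choose all parameters independently, with $\beta_j$ uniform on $[\frac13,\frac23]$ and $\theta_{ji}$ uniform on $[0,LhT/d]$ for $i\ge2$. Given $\omega$, the vector $\omega\theta_j\in\mathbb R^d$ has density at most
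$$\frac{3dh}\epsilon\Big(\frac d{LT}\Big)^{d-1}\le\Big(\frac{2d}{LT}\Big)^d .$$
Since $\int_{\mathbb R}(\sin(t/2)/(t/2))^2dt=2\pi$, it follows for $j\ne j'$ that
$$\mathbb E\big[|\langle e_j,e_{j'}\rangle|^2\,\big|\,\omega,\ell\big]\le\Big(\frac{4\pi d}{LT}\Big)^d\prod_i\ell_i^{-1}.$$

Let $G$ be the Gram matrix of $(e_j)$. Polar decomposition of the map $c\mapsto\sum c_je_j$ gives an orthonormal system $(o_j)$ with
$$\sum_j\|e_j-o_j\|^2=\|G^{1/2}-I\|_{\mathrm{HS}}^2\le\|G-I\|_{\mathrm{HS}}^2 .$$
Thus $D^2\le N^{-1}\sum_{j\ne j'}|\langle e_j,e_{j'}\rangle|^2$. Conditional Cauchy–Schwarz and $\mathbb E\ell_i^{-1/2}<3$ give
$$\mathbb ED\le3^d(4\pi C_\Gamma/L)^{d/2}\le\epsilon$$
for large $L$. By Fubini's theorem, some fixed choice of the parameters has $\mathbb ED\le\epsilon$. ∎

**Theorem 4.6.** Let $A\ge1$ and $0\le m\le k$. There is $f\in\mathcal B_p$ such that every $g\in F_n$ with $P(g)\le A$ satisfies
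$$\|f-g\|_{H^m}\ge c(k,A)\,E_m .$$

*Proof.* Take $f$ and $W$ from Lemma 4.5. Suppose that, for every $(\omega,\ell,\zeta)$, a network $g$ admits a subspace $V$ with
$$\dim V\le N/4,\qquad\|\Pi_VSMg\|_{\mathrm{tr}}\le\tfrac14 . \tag{4.6}$$
The operator $\Pi_VW$ has operator norm at most $1$ and Hilbert–Schmidt norm at most $\sqrt N$. Hence
$$\tfrac34\le\langle W/N,\Pi_VW\rangle_{\mathrm{HS}}\le\|W/N-SMf\|_{\mathrm{tr}}+\sqrt N\,\|M(f-g)\|_{\mathrm{HS}}+\tfrac14 .$$
Taking expectations of the outer terms and using (4.2) gives
$$\|f-g\|_{H^m}\ge cN^{-1/2}h^{s-m}. \tag{4.7}$$
We now choose $N$ and $h$.

First apply Lemma 4.4(a) with $\eta=4^{-k-1}/A$. Put $\Gamma=4\varrho$ and $N=4\varrho n$. Adding the subspaces of the $n$ neurons gives (4.6) whenever $P(g)\le4^kA$.

- For $p=2$, take $h=\sqrt\tau/(KT)$. Then $f\in4^k\mathcal B_2$.
- For $p=1$, take $h=1/(KT)$. Then $f\in4^k\mathcal B_1$.

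After division by $4^k$, (4.7) proves the theorem for $p=2$, and for $p=1$ with $m\ge1$. It also proves the case $p=1$, $m=0$ when $\tau$ is bounded in terms of $k$ and $A$.

It remains to treat $p=1$, $m=0$ and $\tau\ge\tau_0(k,A)$. Take $\Gamma=2$, $K=K(k,2)$ and $h=\sqrt\tau/(KT)\le\tau^{-1/2}$. Then $f\in(4\sqrt\tau)^k\mathcal B_1$, so we must consider networks with $P(g)\le A(4\sqrt\tau)^k$.

The neurons with $|w_1|<9/(hT)=9K/\sqrt\tau$ satisfy $\sum|a_i||w_{i1}|^k\le A(36K)^k$. Apply Lemma 4.4(a) to them with $\eta=1/(8A(36K)^k)$. Their total contribution to the trace norm in (4.6) is at most $\frac18$. By Lemma 4.4(b), the other neurons contribute at most
$$CA\tau^{k/2}\big(2^{-\tau}+\tau^{-(k+1)/2}\big).$$
Put $N=4(\varrho+1)n$. For large $\tau_0$, the last expression is at most $\frac18$ and $N\le2^\tau n$. Thus (4.6) holds. After division by $(4\sqrt\tau)^k$, (4.7) gives the lower bound
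$$c(k,A)\,n^{-1/2}\tau^{-k/2}(\sqrt\tau/T)^s=c(k,A)\,E_0 .\qquad∎$$

## 5. Regularization and error bounds

### 5.1. Regularization with two penalty terms

We minimize (1.4) over $g\in F_n$ and $v\in H^k(\Omega)$. For fixed $g$, this is a coercive quadratic problem in $v$, and its minimum depends continuously on $g$. The penalty confines the parameters of $g$ to a compact set. Hence minimizers exist, and the same is true for (1.2).

**Theorem 5.1.** Let $f\in R\mathcal B_p$, and let (1.1) hold with $0<\delta\le R$. The following bounds hold simultaneously for $0\le m\le k$, with $C$ depending only on $k$.

(a) If $\sqrt\lambda=\delta/R$, every minimizer $(g,v)$ of (1.4) satisfies $P(g)\le CR$ and
$$\|f-g\|_{H^m}\le C\big(R^{m/s}\delta^{1-m/s}+R\,E_m\big).$$
The same bound holds if the constraint $P(g)\le R$ is added.

(b) If $\sqrt\lambda=\delta/R+E_0$, every minimizer $g$ of (1.2) satisfies
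$$\|f-g\|_{H^m}\le CR^{m/s}(\delta+RE_0)^{1-m/s}.$$

*Proof.* Let $f_n$ be the network from Theorem 4.3.

(a) The pair $(f_n,f-f_n)$ is admissible with or without the constraint. Therefore
$$J_\lambda(g,v)\le\delta^2+C\lambda R^2\le C\delta^2 .$$
With $e=g+v-f$, this gives
$$\|e\|\le C\delta,\qquad P(g)\le CR,\qquad\|v\|_{H^m}\le CRE_m .$$
Apply Proposition 3.2 to $g-f=e-v\in CR\mathcal B_p$ with $h=(\delta/R)^{1/s}$.

(b) Comparison with $f_n$ gives $\|g-f\|\le C(\delta+RE_0)$ and $P(g)\le CR$. Apply Proposition 3.2 with $v=0$ and $h^s=\frac12(\delta/R+E_0)$. ∎

### 5.2. Optimality

For $A\ge1$, define the best possible worst-case error
$$\mathcal E_m(\delta,n,d)=\inf_{\mathcal R}\ \sup\big\{\|f-\mathcal R(f^\delta)\|_{H^m}:f\in\mathcal B_p,\ \|f-f^\delta\|\le\delta\big\}.$$
The infimum runs over all maps $\mathcal R$ from $L^2(\Omega)$ to $\{g\in F_n:P(g)\le A\}$.

We will use the B-spline
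$$\psi_h(x)=2^{-2k-1}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\sigma_k(x_1-ih),\qquad0<h\le\frac1{k+1}.$$
It belongs to $\mathcal B_1\cap\mathcal B_2$ and is supported in $0\le x_1\le(k+1)h$. Scaling gives
$$\|\partial_1^m\psi_h\|\asymp h^{s-m},\qquad0\le m\le k. \tag{5.1}$$

**Theorem 5.2.** For $p\in\{1,2\}$, $0\le m\le k$ and $0<\delta\le1$,
$$c(k,A)\big(\delta^{1-m/s}+E_m\big)\le\mathcal E_m(\delta,n,d)\le C(k)\big(\delta^{1-m/s}+E_m\big).$$

*Proof.* The upper bound is the constrained form of Theorem 5.1(a). Theorem 4.6, applied with exact data, gives $\mathcal E_m\ge c(k,A)E_m$.

For $h=c\delta^{1/s}$ with small $c$, the datum $f^\delta=0$ is compatible with both $\psi_h$ and $-\psi_h$. Every method has error at least $\|\psi_h\|_{H^m}\ge c\delta^{1-m/s}$ for one of them. ∎

Together with (2.4), Theorems 5.1 and 5.2 prove (1.5).

### 5.3. Regularization with one penalty term

The next result shows that a sharper analysis of (1.2) cannot replace the second penalty term.

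**Theorem 5.3.** Let $p=1$, $1\le m\le k$, $q=\lceil3\log(2n)\rceil$ and $d>nq$. For every $\lambda>0$ there is $f\in\mathcal B_1$ such that every minimizer $g\in F_n$ of (1.2) with exact data $f^\delta=f$ satisfies
$$\|f-g\|_{H^m}\ge c\,\max\Big\{\min\{1,\sqrt\lambda\},\ \frac1{nq^{k+1}}\Big\}^{1-m/s}.$$

*Proof.* Let $\eta>0$ be small, depending only on $k$.

*Step 1.* Take $f=\psi_h$ with $h^s=\eta\min\{1,\sqrt\lambda\}$. Comparison with the zero network gives $\|g\|\le Ch^s$ and $P(g)\le C\eta$. Proposition 3.2 at the scale $h\eta^{-1/s}\le1$ yields
$$\|g\|_{H^m}\le C\eta^{m/s}h^{s-m}.$$
For small $\eta$, (5.1) gives $\|f-g\|_{H^m}\ge ch^{s-m}$. This proves the theorem unless $\sqrt\lambda\le\eta/(nq^{k+1})$, which we now assume.

*Step 2.* Put $h^s=\eta/(nq^{k+1})$. Choose disjoint sets $B_1,\dots,B_n\subset\{2,\dots,d\}$ of size $q$, and let
$$z_i=\frac1q\sum_{j\in B_i}\big(x_j-\tfrac12\big),\qquad f=\psi_h+\frac1n\sum_{i=1}^n\sigma_k(z_i).$$
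Then $f\in C\mathcal B_1$, which suffices because minimizers scale with the data. Comparison with $f-\psi_h\in F_n$ shows that $u=f-g$ satisfies $\|u\|\le Ch^s$.

Let $\rho(t)=630\,t^4(1-t)^4\le3$. The uniform density on $(0,1)$ equals $\frac13\rho+\frac23\rho_1$ for a symmetric probability density $\rho_1$. Lebesgue measure on $\Omega$ is thus a mixture of products of $\rho$ and $\rho_1$.

With probability at least $\frac13(1-n(2/3)^q)\ge\frac16$, the coordinate $1$ and some coordinate $j_i$ in each $B_i$ have density $\rho$. One such product measure $\mu$ therefore satisfies $\|u\|_{L^2(\mu)}^2\le6\|u\|^2$.

There is a unit vector $y$, supported on $\{1,j_1,\dots,j_n\}$, that is orthogonal to the $n$ inner weights of $g$. Hence $\partial_yu=\partial_yf$. Put $\Xi=\sum_iy_{j_i}z_i$. Under $\mu$, the $z_i$ are independent and centred, and Jensen's inequality gives $\int\sigma_k(z_i)\,d\mu\ge cq^{-k}$. Consequently
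$$\int\Xi\,\partial_yf\,d\mu=\frac k{nq}\sum_iy_{j_i}^2\int\sigma_k(z_i)\,d\mu\ge\frac{c(1-y_1^2)}{nq^{k+1}} .$$

Now put $\Sigma=\sum_jy_j\rho'(x_j)/\rho(x_j)$. Both $\Xi$ and $\Sigma$ are combinations of independent centred variables with bounded fourth moments, and their coefficient vectors have Euclidean norm at most $1$. Their $L^4(\mu)$ norms are therefore at most $C$. Integration by parts gives
$$\Big|\int\Xi\,\partial_yu\,d\mu\Big|=\Big|\int u\,(\partial_y\Xi+\Xi\Sigma)\,d\mu\Big|\le Ch^s .$$
Thus $1-y_1^2\le C\eta$, and $|y_1|\ge\frac12$ for small $\eta$. Finally,
$$|u|_m\ge\|\partial_1^{m-1}\partial_yu\|=\|\partial_1^{m-1}\partial_yf\|\ge|y_1|\,\|\partial_1^m\psi_h\|\ge ch^{s-m}.$$
For $m=1$, the second inequality uses that $\partial_1\psi_h$ has mean zero and that $f-\psi_h$ does not depend on $x_1$. ∎

### 5.4. Discussion of the error bounds

1. **Comparison with (1.3).** Theorem 5.1(a) removes the growing factor in $d$, raises the noise exponent, and gives convergence for $m=k$. The width error is no longer raised to a fractional power. For $n\ge2^d$, the constant in front of $n^{-1/2-(s-m)/d}$ decays with the dimension. Its exact order is $d^{-(s-m)}$ for Barron targets with $m\ge1$, $d^{-k-1/4}$ for Barron targets with $m=0$, and $d^{-(s-m)/2}$ for the variation norm. This settles the dimension dependence discussed in [9, Remark 4.3].

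2. **Required width.** Consider ReLU networks, $m=1$ and large $d$. Scheme (1.4) reaches the optimal error $\delta^{1/3}$ with $n\asymp\delta^{-2/3}$ neurons. By Theorem 5.3, scheme (1.2) needs order $\delta^{-2}$ neurons when $\lambda\ge c/n$, as in [9]. With any a priori parameter it needs order $\delta^{-1}$, up to logarithms. A polynomial gap between the two schemes occurs whenever $m>k/2$.

3. **The Radon-BV seminorm.** By [9, (2.6)], a function with this seminorm at most $R$ lies in $R\mathcal B_2$ up to a polynomial of degree at most $k$. If an unpenalized polynomial of that degree is added to $g$, Theorem 5.1 with $p=2$ holds for such functions and every $n\ge1$. To see this, carry out the proof of Theorem 4.3 modulo these polynomials, using Lemma 4.1 with $\max\{r,k+1\}$ in place of $r$ (and with $k+1$ when $n<4$). Proposition 3.2 already allows the polynomial.

## 6. Conclusion

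We have determined, uniformly in noise level, width and dimension, the optimal error with which shallow ReLU$^k$ networks of bounded penalty recover a function and its derivatives on the cube. A Tikhonov functional with one additional quadratic term attains this error. The original functional does not attain it for derivatives of order above $k/2$.

Two questions remain open. As in [17], our lower bound concerns networks with a bounded coefficient sum, and we do not know whether it holds uniformly in $d$ without this restriction. As in [9], the upper bounds concern global minimizers, and we have not addressed the cost of computing them.

## References

[1] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc., 97 (1986), pp. 465–473.

[2] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), pp. 930–945.

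[3] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[4] M. Burger and A. Neubauer, *Analysis of Tikhonov regularization for function approximation by neural networks*, Neural Networks, 16 (2003), pp. 79–90.

[5] B. Carl, I. Kyrezi, and A. Pajor, *Metric entropy of convex hulls in Banach spaces*, J. London Math. Soc., 60 (1999), pp. 871–896.

[6] J. Kaipio and E. Somersalo, *Statistical inverse problems: discretization, model reduction and inverse crimes*, J. Comput. Appl. Math., 198 (2007), pp. 493–504.

[7] J. M. Klusowski and A. R. Barron, *Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls*, IEEE Trans. Inform. Theory, 64 (2018), pp. 7649–7656.

[8] T. Kühn, S. Mayer, and T. Ullrich, *Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings*, SIAM J. Numer. Anal., 54 (2016), pp. 3625–3647.

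[9] Yuanyuan Li and S. Lu, *Function and derivative approximation by shallow neural networks*, arXiv:2407.05078.

[10] Yuanyuan Li, S. Lu, P. Mathé, and S. V. Pereverzev, *Two-layer networks with the ReLU$^k$ activation function: Barron spaces and derivative approximation*, Numer. Math., 156 (2024), pp. 319–344.

[11] Yuwen Li and Y. Wang, *Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces*, arXiv:2609.00680.

[12] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[13] S. Lu and P. Mathé, *Interpolation and inverse problems in spectral Barron spaces*, arXiv:2502.03819.

[14] S. Lu and L. Zhang, *On generalized Barron spaces for shallow neural networks*, arXiv:2608.06843.

[15] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory, 85 (1996), pp. 98–109.

[16] J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, Constr. Approx., 2025.

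[17] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, Found. Comput. Math., 24 (2024), pp. 481–537.

[18] L. Wang, Q. Zhu, and Y. Zhang, *Shallow neural network yields regularization for ill-posed inverse problems*, arXiv:2511.16171.

[19] Y. Wang, *Sharp approximation rates for shallow ReLU neural networks on critical Besov classes*, arXiv:2609.06418.
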